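# On the cost of weakening the Newton–Kantorovich hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argyros used a center-Lipschitz constant $\ell_0$ to weaken the Newton–Kantorovich hypothesis $h=2\ell\eta\le 1$ to $(\ell+\ell_0)\eta\le1$. We study how many evaluations of an operator on Euclidean $\mathbf R^d$ and of its derivative are needed to certify such an improvement, by any argument. The Lipschitz constant $\ell$ is given, and the certificate, like the hypothesis, must cover every normalized initial residual of norm at most $\eta$. For $d\ge4$, $\ell_0/\ell\le\mu\le\frac12$ and $1<h\le 2/(1+\mu)$, the logarithm of the worst-case number has exact order $d(h-1+\mu^2)+\ln d$. Thus, for fixed $\mu>0$, even an arbitrarily small improvement has exponential cost. For solvability and $\mu=0$ the number is exactly a spherical covering number, which is also a lower bound for every $\mu$.

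*MSC:* 65H10; 65J15; 65Y20; 52C17

*Keywords:* Newton's method; Newton–Kantorovich hypothesis; Center-Lipschitz condition; Semilocal convergence; Lower bound; Spherical covering

## 1. Introduction

This study concerns the equation
$$F(x)=0, \tag{1}$$
where $F:\mathbf R^d\to\mathbf R^d$ is continuously differentiable, $d\ge2$, and the norm is Euclidean unless stated otherwise. Newton's method for (1) is
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\ge0). \tag{2}$$
Suppose that $\ell>0$ and that, for all $x,z$,
$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad \|F'(x_0)^{-1}[F'(x)-F'(z)]\|\le\ell\|x-z\|. \tag{3}$$
Kantorovich proved that (2) converges to a solution if $h=2\ell\eta\le1$ [12]. Argyros [1] added the center-Lipschitz condition
$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\ell_0\|x-x_0\|$$
and obtained convergence under
$$(\ell+\ell_0)\eta\le1, \tag{4}$$
together with finer error bounds and better information on uniqueness. With $\mu=\ell_0/\ell$, condition (4) reads $h\le2/(1+\mu)$.

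The hypothesis was weakened further by Argyros and Hilout [3,4] and, through restricted domains, by Argyros and George [2]. Criteria involving $\ell_0$ alone were given by Gutiérrez and Hernández [11] and by Dubin [10]. The center-Lipschitz bounds are described in [1] as cheaper to compute, and the gains in [2,4] as requiring no extra computational effort.

We ask how far the hypothesis can be weakened at a given cost. The constant $\ell$ is supplied free of charge. A *test* may evaluate $F(z)-F(x_0)$ and $F'(z)$ at points of its choice and may reason from these data in any way. Like (4), it knows $F(x_0)$ only through $\eta$, so its conclusion must hold for a whole ball of right-hand sides. We count the evaluations needed by a test that is never wrong and that certifies a given $h>1$ for all operators with $\ell_0/\ell\le\mu$. We prove the following.

1. At least $2\left(\frac{1+h}{2}\right)^{(d-1)/2}$ evaluations are needed, however small $\mu$ is. For solvability and $\mu=0$, the exact number is that of the caps of radius $\theta$ needed to cover the sphere, where $h=1+2\cot^2\theta$.
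2. If $0<\mu\le\frac12$, at least $2(1+\mu^2/625)^{(d-1)/2}$ evaluations are needed, however close $h$ is to $1$.
3. For $d\ge4$ and $\mu\le\frac12$, throughout the range added by (4), the logarithm of the number needed for solvability or for convergence has exact order $d(h-1+\mu^2)+\ln d$.

The method of comparing two operators with identical data is standard in information-based complexity [15,16], as is the use of spherical caps to hide a perturbation. Certificates in Lipschitz optimization are studied in [6,18]. The closest technical precedent is the work of Babenko, Borodachov and Skorokhodov [5], who expressed the optimal error of recovering a twice differentiable function from values and gradients through a covering radius; see also [8]. The midpoint estimate in Lemma 2 is the one underlying the extension theorems of Wells [17] and Le Gruyer [13]. We are not aware of an earlier lower bound on the cost of improving the Newton–Kantorovich hypothesis.

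We close with the limits of the model, a hardness result for cubic systems given by their coefficients, and numerical examples.

## 2. Semilocal analysis with finitely many evaluations

Replacing $F$ by $x\mapsto\ell F'(x_0)^{-1}F(x_0+x/\ell)$, we may assume that
$$x_0=0,\qquad F(x)=x-G(x)-y,\qquad \|y\|\le h/2,\qquad G\in\mathcal G. \tag{5}$$
Here $\mathcal G$ is the set of $C^1$ maps of $\mathbf R^d$ into itself with $G(0)=0$, $G'(0)=0$ and $1$-Lipschitz derivative. For $\mu\ge0$ let
$$\mathcal G_\mu=\{G\in\mathcal G:\ \|G'(x)\|\le\mu\|x\|\text{ for all }x\}.$$

A *test with $N$ evaluations* is a deterministic procedure that chooses at most $N$ points $z$, adaptively, receives $G(z)$ and $G'(z)$, and then accepts or rejects $G$. Its other computations are unrestricted.

- It is an *existence test for $h$* if, whenever it accepts $G\in\mathcal G$, Eq. (1) has a solution for every $\|y\|\le h/2$.
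- It is a *convergence test for $h$* if, in addition, (2) is well defined and converges to a solution for every such $y$.

Let $N_e(d,h,\mu)$ and $N_c(d,h,\mu)$ be the least $N$ for which a test of the respective kind accepts all of $\mathcal G_\mu$, or $\infty$ if there is none. Clearly $N_e\le N_c$.

We use Kantorovich's theorem [12] in the following form. If $F$ is as in (5) and, for some $\sigma>0$,
$$\|F'(z)^{-1}\|\le1/\sigma,\qquad 2\|F(z)\|\le\sigma^2, \tag{6}$$
then Newton's method started at $z$ is well defined and converges to a solution. In particular, no evaluation is needed when $h\le1$.

We begin with a function supported in a cone. Given a unit vector $v$, write
$$t=\langle x,v\rangle,\qquad s=\|x-tv\|,$$
and let $a_+=\max\{a,0\}$.

**Lemma 1.** *Let $k,\kappa>0$ satisfy $k\kappa<1$, and define*
$$g(x)=\frac{(t-ks)_+^2-(k/\kappa)(\kappa t-s)_+^2}{2(1-k\kappa)}.$$
*Then $g$ is nonnegative and $C^1$, and $g$ and $\nabla g$ vanish where $t\le ks$. Moreover,*
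$$g(x)=\tfrac12\left(t^2-\tfrac k\kappa s^2\right)\qquad(s<\kappa t), \tag{7}$$
$$\nabla^2g(x)=\frac{(v-ke)(v-ke)^T}{1-k\kappa}-\beta P\qquad(\kappa t<s<t/k). \tag{8}$$
*Here $e=(x-tv)/s$, $P$ is the orthogonal projection onto $\{v,e\}^\perp$, and $0\le\beta\le k/\kappa$.*

**Proof.** Expanding the squares gives (7), whose right-hand side is at least $\frac12(1-k\kappa)t^2$. Elsewhere $g\ge0$ is obvious.

Off the axis $s=0$, the function is a composition of $C^1$ functions. It is a polynomial near the positive half-axis and zero near the negative half-axis. Being positively homogeneous of degree two, it is also $C^1$ at the origin. It vanishes where $t\le ks$, and these points are minima, so its gradient vanishes there too.

Finally, $\nabla s=e$ and $\nabla^2s=P/s$ give (8) with $\beta=k(t/s-k)/(1-k\kappa)$. The bounds on $\beta$ follow from $k<t/s<1/\kappa$. □

The maps below are $C^1$, and they are $C^2$ off finitely many quadric surfaces. To show that the derivative of such a map is $1$-Lipschitz, it suffices to bound the second derivative by $1$ off these surfaces. Indeed, a segment with endpoints off the surfaces meets them finitely often, and every segment is a limit of such segments.

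**Theorem 1.** *There is a map $B\in\mathcal G$ such that the following hold for every unit vector $v$.*

(a) *Let $k>0$ and $H=1+2k^2$. There is $G_v\in\mathcal G$ that vanishes, with its derivative, where $t\le ks$, and for which $x-G_v(x)=\eta v$ has no solution when $\eta>H/2$.*

(b) *Let $0<\mu\le\frac12$ and $k=\mu/25$. There is $G_v\in\mathcal G$ that agrees, with its derivative, with $\mu B\in\mathcal G_\mu$ where $t\le ks$, and for which $x-G_v(x)=\eta v$ has no solution when $\eta>\frac12$. Furthermore,*
$$G_v(tv)=\tfrac12t^2v\qquad(0\le t\le2). \tag{9}$$

**Proof.** (a) Take $\kappa=k/H$ in Lemma 1. Then $k/\kappa=H$ and $1-k\kappa=(1+k^2)/H$. The two terms in (8) act on orthogonal subspaces, so (7) and (8) give $\|\nabla^2g\|\le H$. Hence $G_v=gv/H$ belongs to $\mathcal G$. A solution of the equation must have the form $x=tv$ with $t>0$, and then
$$\eta=t-\frac{t^2}{2H}\le \frac H2.$$

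(b) Put $r=\|x\|$ and define
$$B(x)=b(r)\frac xr,\qquad B(0)=0,\qquad b(r)=\begin{cases}r^2/2,&r\le2,\\ 2r-2,&r\ge2.\end{cases}$$
This map is $C^1$. It is the gradient of the function $\Psi$ equal to $r^3/6$ for $r\le2$ and to $r^2-2r+\frac43$ for $r\ge2$. For a unit vector $w$ and $\xi=\langle x,w\rangle/r$, differentiation gives
$$\Psi'''(x)[w,w,w]=\begin{cases}(3\xi-\xi^3)/2,&0<r<2,\\ 6\xi(1-\xi^2)/r^2,&r>2.\end{cases} \tag{10}$$
The first expression increases from $-1$ to $1$ on $[-1,1]$. The second has modulus at most $1/\sqrt3$. By Banach's theorem [7], the norm of a symmetric trilinear form on a Euclidean space is its maximum on the triples $(w,w,w)$ with $\|w\|=1$. Thus $B\in\mathcal G$, and so $\mu B\in\mathcal G_\mu$.

Take $\kappa=2$ in Lemma 1 and set
$$G_v=\mu B+(1-\mu)gv.$$
The agreement with $\mu B$ and identity (9) follow from the lemma. Where $s<2t$ or $t<ks$ we have $\|\nabla^2g\|\le1$, hence $\|G_v''\|\le1$.

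Now let $2t<s<t/k$, and write $\nabla^2g=vv^T+\Delta$. By (8), $\Delta$ equals $-\beta I$ on $\{v,e\}^\perp$, and in the basis $v,e$ it has the matrix
$$\frac{k}{1-2k}\begin{pmatrix}2&-1\\-1&k\end{pmatrix}.$$
Since $k\le\frac1{50}$,
$$\|\Delta\|\le\frac{k\sqrt{6+k^2}}{1-2k}<2.6\,k<\frac\mu9. \tag{11}$$
It therefore suffices to show that the symmetric trilinear form
$$T=\mu\Psi'''(x)+(1-\mu)\,v\otimes v\otimes v$$
has norm at most $1-\mu/9$. The angle between $x$ and $v$ exceeds $\arctan2=\frac\pi4+\arctan\frac13$, so each unit vector $w$ falls under one of two cases.

- Its angle with $x$ is at least $\pi/4$. Then (10) is at most $5/(4\sqrt2)<\frac89$.
- Its angle with $v$ is at least $\arctan\frac13$. Then $\langle v,w\rangle^3\le27/10^{3/2}<\frac89$.

As $\mu\le1-\mu$, both cases give $T[w,w,w]\le1-\mu/9$. Banach's theorem and (11) now yield $\|G_v''\|\le1$. Hence $G_v\in\mathcal G$.

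Finally, a solution of $x-G_v(x)=\eta v$ with $\eta>0$ is nonzero and satisfies
$$\left(1-\mu\frac{b(r)}r\right)x=\bigl(\eta+(1-\mu)g(x)\bigr)v.$$
Both coefficients are positive, since $b(r)<2r$ and $g\ge0$. Thus $x=tv$ with $t>0$, and
$$\eta=\mu\,(t-b(t))+(1-\mu)\left(t-\tfrac12t^2\right)\le\tfrac12.\qquad\square$$

**Remark 1.** By (9), the least center-Lipschitz constant of $G_v$ in (b) is $1$. For $y=\eta v$ with $0\le\eta\le\frac12$, the restriction of $F$ to the segment $[0,2v]$ is, up to sign, Kantorovich's majorant $\frac12t^2-t+\eta$. The iterates (2) then reproduce his majorizing sequence, and both points $(1\pm\sqrt{1-2\eta})v$ are solutions. So his hypothesis, error bounds and uniqueness radius are all sharp for an operator that, outside one cone, coincides with an operator having $\ell_0/\ell=\mu$.

We turn to sufficient conditions. For $H>1$ define $\theta=\theta(H)\in(0,\pi/2)$, $\tau$ and $\rho$ by
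$$H=1+2\cot^2\theta,\qquad\tau=H-1,\qquad\rho=\sqrt{H^2-1}.$$
Then $\rho\cos\theta=\tau$ and $\rho^2=\tau^2+2\tau$. Let $M(d,H)$ be the least number of closed caps of angular radius $\theta$ that cover the unit sphere of $\mathbf R^d$. Choose the centers $v_i$ of such a covering, put $z_i=\rho v_i$, and set
$$E=\max_i\left\{\|G(z_i)\|+\left(H+\tfrac\rho2\right)\|G'(z_i)\|\right\}.$$
This number costs $M(d,H)$ evaluations. For $G\in\mathcal G_\mu$ we have $\|G(z_i)\|\le\mu\rho^2/2$, and hence
$$E\le\mu\rho(H+\rho)\le2\mu H\rho. \tag{12}$$

**Lemma 2.** *If $G\in\mathcal G$ and $r=\|x\|\le H$, then*
$$\|G(x)\|\le\tfrac12(r-\tau)^2+\tfrac12\tau+E. \tag{13}$$

**Proof.** Fix a unit vector $u$ and put $f=\langle u,G\rangle$, $p=\nabla f(x)$, $c=x+p$ and $q=\|c\|$. Then $q\le2H$, since $\|p\|\le r$. The covering provides a point $z=z_i$ with $\langle c,z\rangle\ge\tau q$. At $m=(c+z)/2$, Taylor's estimates from $x$ and from $z$ give
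$$f(m)\ge f(x)+\langle p,m-x\rangle-\tfrac12\|m-x\|^2=f(x)+\tfrac12\|p\|^2-\tfrac18\|c-z\|^2,$$
$$f(m)\le f(z)+\tfrac12\|\nabla f(z)\|\,\|c-z\|+\tfrac18\|c-z\|^2\le E+\tfrac18\|c-z\|^2.$$
Using $\|p\|\ge|q-r|$, we obtain
$$\begin{aligned}4(f(x)-E)&\le\|c-z\|^2-2\|p\|^2\\&\le q^2-2\tau q+\rho^2-2(q-r)^2\\&=2(r-\tau)^2+2\tau-(q-2r+\tau)^2.\end{aligned}$$
Dropping the last square and maximizing over $u$ gives (13). □

This leads to a semilocal theorem in which $\ell_0$ is replaced by finitely many evaluations.

**Theorem 2.** *Let $F$ be as in (5), and let $H>1$.*

(a) *If $h+2E\le H$, then (1) has a solution of norm at most $H$.*

(b) *For each $\gamma\in(0,1)$ there is $\tau_0(\gamma)>0$, depending only on $\gamma$, with the following property. If $\tau\le\tau_0(\gamma)$ and*
$$h+2E\le1+\gamma\tau, \tag{14}$$
*then (2) is well defined and converges to a solution.*

**Proof.** (a) For $\|x\|=H$, estimate (13) gives $\|y+G(x)\|\le\frac12(h+H+2E)\le H$. Compose $x\mapsto y+G(x)$ with the radial retraction onto the closed ball of radius $H$. Brouwer's theorem provides a fixed point $x$. If $\|y+G(x)\|>H$, then $\|x\|=H$, contrary to the preceding estimate. Hence $x=y+G(x)$.

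(b) Suppose there is a sequence of counterexamples, in any dimensions, with $\tau\to0$. All limits below are taken along this sequence with $n$ fixed. Put
$$r_n=\|x_n\|,\quad\sigma_n=1-r_n,\quad R_n=-F(x_n),\quad a_n=\|x_{n+1}-x_n\|,\quad J_n=\sigma_n^2-2\|R_n\|.$$
For unit vectors $w$ we have
$$\langle w,F'(x_n)w\rangle\ge\sigma_n. \tag{15}$$
Thus, when $\sigma_n>0$, we have $\|F'(x_n)^{-1}\|\le1/\sigma_n$, the next iterate exists, and
$$a_n\le\|R_n\|/\sigma_n,\qquad 2\|R_{n+1}\|\le a_n^2. \tag{16}$$
In that case also $J_n<0$, since otherwise (6) would give convergence.

We first show by induction that, for each fixed $n$ and all sufficiently small $\tau$, the iterate $x_n$ exists and
$$\sigma_n\to2^{-n},\qquad-\gamma\tau\le J_n<0. \tag{17}$$
For $n=0$ this follows from (14). If (17) holds for $n$, then $\|R_n\|\to2^{-2n-1}$. By (16), eventually $\sigma_{n+1}\ge\sigma_n-a_n>0$, and
$$0>J_{n+1}\ge\sigma_{n+1}^2-a_n^2\ge\sigma_n^2-2\sigma_na_n\ge J_n.$$
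In particular,
$$\sigma_n-\|R_n\|/\sigma_n\le\sigma_{n+1}<a_n\le\|R_n\|/\sigma_n.$$
Both ends tend to $2^{-n-1}$. This proves (17) for $n+1$, and shows that $a_n\to2^{-n-1}$.

Next we show that $J_n$ increases by a fixed multiple of $\tau$. Fix $n\ge2$, omit this index, and introduce the unit vectors
$$u=x_n/r,\qquad w=(x_{n+1}-x_n)/a,\qquad e=R/\|R\|.$$
Since $r_{n+1}^2=(r+a)^2-ra\|u-w\|^2$ and $r+a<1$,
$$\sigma_{n+1}\ge\sigma-a+\tfrac12ra\|u-w\|^2.$$
Also, (15) gives $2\sigma a\le2\langle w,R\rangle=2\|R\|-\|R\|\,\|w-e\|^2$. Substituting these into $J_{n+1}\ge\sigma_{n+1}^2-a^2$, we get
$$J_{n+1}-J_n\ge\|R\|\,\|w-e\|^2+(\sigma-a)ra\|u-w\|^2.$$
The ratio $(\sigma-a)ra/\|R\|$ tends to $(1-2^{-n})/2\ge\frac38$, so it eventually exceeds $\frac13$. The inequality $\alpha^2+\frac13\beta^2\ge\frac14(\alpha+\beta)^2$ and the triangle inequality then give
$$J_{n+1}-J_n\ge\tfrac14\|R\|\,\|u-e\|^2=\tfrac14\bigl(2\|R\|-2\langle u,R\rangle\bigr). \tag{18}$$
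Here $2\|R\|>\sigma^2$, because $J_n<0$. On the other hand, (13) and (14) give
$$2\langle u,R\rangle\le h+2\|G(x_n)\|-2r\le\sigma^2-\tau(1-\gamma-2\sigma-\tau).$$

Choose $n_0\ge2$ with $2^{1-n_0}<(1-\gamma)/2$. For each fixed $n\ge n_0$, estimate (18) eventually yields $J_{n+1}-J_n\ge(1-\gamma)\tau/8$. Fix an integer $j>8\gamma/(1-\gamma)$ and add $j$ of these inequalities. For small $\tau$ we obtain
$$J_{n_0+j}\ge-\gamma\tau+j(1-\gamma)\tau/8>0,$$
which contradicts (17). □

To compare Theorems 1 and 2 we recall the standard estimates for covering numbers.

**Lemma 3.** *For $H>1$,*
$$\max\left\{d+1,\ 2\left(\tfrac{1+H}2\right)^{(d-1)/2}\right\}\le M(d,H)\le400\pi\,d^2\ln d\,\left(\tfrac{1+H}2\right)^{(d-1)/2}, \tag{19}$$
*where the upper bound is asserted for $d\ge4$.*

**Proof.** Any $d$ points of the sphere lie in a closed hemisphere, and their caps miss the opposite pole. Hence $M\ge d+1$. A cap occupies the fraction
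$$\omega(\theta)=\int_0^\theta\sin^{d-2}\alpha\,d\alpha\Big/\int_0^\pi\sin^{d-2}\alpha\,d\alpha$$
of the sphere, and
$$\frac{\sin^{d-1}\theta}{\pi(d-1)}\le\omega(\theta)\le\tfrac12\sin^{d-1}\theta.$$
For the left inequality, insert the factor $\cos\alpha$ in the numerator. For the right one, substitute $\sin\alpha=\sin\theta\sin\beta$ and use $\cos\alpha\ge\cos\beta$.

Clearly $M\omega\ge1$. Böröczky and Wintsche [9] proved that, for $m\ge3$ and any acute $\theta$, the sphere $S^m$ has a covering by caps of radius $\theta$ in which no point is covered more than $400m\ln m$ times. Hence $M\omega\le400d\ln d$ for $d\ge4$. Since $\sin^{-2}\theta=(1+H)/2$, we obtain (19). □

The following is our main result.

**Theorem 3.** *Let $h>1$ and $\mu\ge0$.*

(a) *We have $N_e(d,h,\mu)\ge M(d,h)$, with equality for $\mu=0$. Moreover, $N_e(d,h,\mu)\le M(d,H)$ whenever $h+4\mu H\sqrt{H^2-1}\le H$.*

(b) *If $0<\mu\le\frac12$, then $N_e(d,h,\mu)\ge2(1+\mu^2/625)^{(d-1)/2}$.*

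(c) *There are absolute constants $c_1,c_2>0$ such that, for $d\ge4$, $\mu\le\frac12$ and $h\le2/(1+\mu)$,*
$$c_1\Phi\le\ln N_e(d,h,\mu)\le\ln N_c(d,h,\mu)\le c_2\Phi,\qquad\Phi=d(h-1+\mu^2)+\ln d.$$

(d) *If $d\to\infty$, $h\to1$, $d(h-1)/\ln d\to\infty$ and $\mu^2=o(h-1)$, then*
$$\ln N_e(d,h,\mu)\sim\ln N_c(d,h,\mu)\sim\tfrac14d(h-1).$$

**Proof.** (a) Suppose an existence test accepts $G=0$ after fewer than $M(d,h)$ evaluations. Then some unit vector $v$ makes an angle greater than $\theta(h)$ with every nonzero evaluation point. Choose $H\in(1,h)$ so close to $h$ that all these angles exceed $\theta(H)$. Every evaluation point then satisfies $t\le ks$, where $k=\cot\theta(H)$.

The test receives the same answers for the map $G_v$ of Theorem 1(a), so it accepts $G_v$. But for this map (1) has no solution when $y=\frac h2v$. This contradiction proves the lower bound.

For the upper bound, compute $E$ and accept if $h+2E\le H$. This is an existence test by Theorem 2(a), and it accepts all of $\mathcal G_\mu$ by (12). When $\mu=0$ we may take $H=h$.

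(b) Put $k=\mu/25$ and run an existence test on $\mu B$. If it accepts after fewer than $M(d,1+2k^2)$ evaluations, then for some $v$ all the evaluation points satisfy $t\le ks$. It therefore accepts the map $G_v$ of Theorem 1(b), for which $y=\frac h2v$ admits no solution. Hence $N_e\ge M(d,1+2k^2)$, and (19) applies.

(c) The lower bound follows from (a), (b) and (19), since $1<h\le2$. For the upper bound, accepting exactly when (14) holds shows, by Theorem 2(b) and (12), that
$$N_c(d,h,\mu)\le M(d,H)\quad\text{if }\ \tau\le\tau_0(\gamma)\ \text{ and }\ h+4\mu H\rho\le1+\gamma\tau. \tag{20}$$
Set $\tau=4(h-1)+3072\mu^2$ and $\tau_1=\min\{1,\tau_0(\frac12)\}$.

If $\tau\le\tau_1$, then $4\mu H\rho\le8\mu\sqrt{3\tau}\le\tau/4$ and $h\le1+\tau/4$. So (20) applies with $\gamma=\frac12$, and (19) gives the required bound.

If $\tau>\tau_1$, then $\Phi\ge d\tau_1/3072$, so it suffices to exhibit a convergence test with $49^d$ evaluations. Let $\varepsilon=\frac1{24}$. A maximal $\varepsilon$-separated subset of the closed unit ball is an $\varepsilon$-net, and by comparison of volumes it has at most $49^d$ points. Accept if $\|G'(z)\|\le\mu\|z\|$ at each of them. All of $\mathcal G_\mu$ is accepted, and any accepted $G$ satisfies $\|G'(x)\|\le\mu\|x\|+2\varepsilon$ on the unit ball.

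Put $A=1/(1+\mu)$. Since $x_1=y$, $\|y\|\le A$ and $1-\mu A=A$,
$$\|F'(x_1)^{-1}\|\le\frac1{A-2\varepsilon},\qquad2\|F(x_1)\|=2\|G(y)\|\le\mu A^2+4\varepsilon A\le(A-2\varepsilon)^2. \tag{21}$$
The last inequality uses $(1-\mu)A\ge\frac13=8\varepsilon$. Thus (6) holds at $x_1$, and (2) converges.

(d) The lower estimate follows from (a) and (19). For the upper one, fix $\gamma\in(0,1)$ and take $\tau=(h-1)/\gamma^2$. Then $\mu H\rho=o(h-1)$, so (20) eventually applies. By (19),
$$\ln N_c\le(1+o(1))\frac{d(h-1)}{4\gamma^2}.$$
Now let $\gamma\to1$. □

**Remark 2.** The function $M(d,\cdot)$ is a nondecreasing step function. Unless $h$ is one of its jump points, (a) therefore gives $N_e(d,h,\mu)=M(d,h)$ for all sufficiently small $\mu>0$ as well. The lower bounds place no restriction on the reasoning of the test, so they apply to later weakenings of (4) just as they do to (4).

**Remark 3.** Randomization does not remove the exponential cost. Suppose a randomized test accepts the base map ($0$ or $\mu B$) with probability at least $\frac23$, and each corresponding $G_v$ with probability at most $\frac13$. For every $v$, its run on the base map must enter the cone $t>ks$ with probability at least $\frac13$. Averaging over $v$ gives $N\omega(\operatorname{arccot}k)\ge\frac13$, whence $N\ge\frac23(1+k^2)^{(d-1)/2}$.

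**Remark 4.** Nor is the exponential cost caused by an overestimate of $\ell$. Let $0\le\nu<\mu\le\frac12$, fix a unit vector $u$, and put
$$\varphi(x)=\tfrac12(\varepsilon-\|x-u\|)_+^2-(\tfrac\varepsilon2-\|x-u\|)_+^2,\qquad G^*=\nu B-(1-\nu)\varphi u.$$
Then $\varphi\ge0$, its gradient is $1$-Lipschitz and bounded by $\varepsilon/2$, and $\nabla^2\varphi(u)=-I$. Hence $G^*\in\mathcal G_\mu$ for small $\varepsilon$. Since $(G^*)''(u)[u,u]=u$, the least Lipschitz constant of its derivative is exactly $1$.

Take $G_v$ from Theorem 1(a) with $1+2k^2<h$ if $\nu=0$, and from Theorem 1(b) with $\nu$ in place of $\mu$ otherwise. Fix $H'\in(1,1+2k^2)$, and take $\varepsilon<\sin(\theta(H')-\operatorname{arccot}k)$. If a test makes fewer than $M(d,H')-1$ evaluations of $G^*$, some $v$ makes an angle greater than $\theta(H')$ with $u$ and with every nonzero evaluation point. The cone $t\ge ks$ then misses the support of $\varphi$, so $G_v-(1-\nu)\varphi u$ lies in $\mathcal G$ and has the same data as $G^*$.

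For this map, (1) has no solution when $y=\frac h2v$. Off the support of $\varphi$ this is Theorem 1. On the support, $x-G^*(x)$ is a nonnegative combination of $x$ and $u$, so it lies within the angle $\arcsin\varepsilon$ of $u$ and differs from $y$. Thus an existence test needs at least $M(d,H')-1$ evaluations to accept $G^*$.

**Remark 5.** Theorem 3 concerns guarantees that, like (4), depend on $F(x_0)$ only through $\eta$. This restriction is essential. For a single known $y$, estimate (21) with $\varepsilon=0$ shows that (4) implies (6) at $x_1$, so one evaluation confirms convergence for that $y$.

The obstruction to improving the uniqueness ball survives even when $y$ is known. For $y=0$, the equation with $\mu B$ has only the solution $0$, whereas the one with $G_v$ also has the solution $2v$. Certifying any uniqueness radius beyond Kantorovich's value $2$ therefore needs at least the number of evaluations in Theorem 3(b).

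Evaluation counts do not cover estimates derived from a formula for $F$. All the numerical examples of [1] are cubics, and for cubic systems in the norm $\|\cdot\|_1$ there is a short complementary result.

**Proposition 1.** *Consider polynomial systems of degree at most three, with rational coefficients and invertible $F'(0)$, on the unit ball of $(\mathbf R^d,\|\cdot\|_1)$. Let $x_0=0$, and let $\eta,\ell,\ell_0$ be the least admissible constants on this ball. Then $2\ell\eta\le1$ can be decided in polynomial time, whereas deciding (4) is coNP-hard.*

**Proof.** Since $F''$ is affine and the ball is the convex hull of the vectors $\pm e_i$,
$$\ell=\max_{\pm,i,j,k}\|F'(0)^{-1}F''(\pm e_i)[e_j,e_k]\|_1.$$
This number and $\eta$ are computable in polynomial time.

Now take a graph with clique number $q\ge2$, and an integer $m\ge2$. Use the variables $x=(u,a,b)$, with one coordinate $u_i$ for each vertex, and set
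$$F(x)=x-\Bigl(2a\sum_{\{i,j\}\text{ edge}}u_iu_j+\frac1{3-1/m}\Bigr)e_b.$$
Then $\eta=1/(3-1/m)$ and $\ell=2$. By homogeneity, $\ell_0$ is the largest modulus of a first partial derivative of the cubic term on $\|x\|_1=1$. The derivatives in $u_i$ are bounded by $2|a|\,\|u\|_1\le\frac12$. The derivative in $a$ is $2\sum u_iu_j$, whose maximum on the standard simplex is $1-1/q$ by the Motzkin–Straus theorem [14]. Hence $\ell_0=1-1/q$, and (4) holds exactly when $q\le m$. Deciding this is coNP-hard. □

We finish with two numerical examples.

**Example 1.** With at most $d$ evaluations no $h>1$ can be certified on $\mathcal G_\mu$, for any $\mu$. For $d=2$, the best covering by $N\ge3$ arcs has $\theta=\pi/N$. By Theorem 3(a), the supremum of the $h$ for which $N$ evaluations certify solvability on $\mathcal G_\mu$ tends, as $\mu\to0$, to
$$1+2\cot^2(\pi/N).$$
For $N=3,4,6$ this equals $\frac53$, $3$, $7$.

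**Example 2.** Example 3 of [1] is a scalar equation for which (4) admits $h\approx1.11$, and (4) admits $h=1.5$ whenever $\mu\le\frac13$. Table 1 lists lower bounds for the cost of the same gains in $\mathbf R^d$. They follow from Theorem 3(a) and (19), are rounded down, and hold for every $\mu$.

**Table 1.** Evaluations required

| $d$ | $h=1$ | $h=1.11$ | $h=1.5$ |
|---|---|---|---|
| $100$ | $0$ | $\ge101$ | $\ge10^5$ |
| $1000$ | $0$ | $\ge8\cdot10^{11}$ | $\ge5\cdot10^{48}$ |
| $10000$ | $0$ | $\ge3\cdot10^{116}$ | $\ge6\cdot10^{484}$ |

## References

[1] I.K. Argyros, On the Newton–Kantorovich hypothesis for solving equations, J. Comput. Appl. Math. 169 (2004) 315–332.

[2] I.K. Argyros, S. George, Kantorovich-like convergence theorems for Newton's method using restricted convergence domains, Numer. Funct. Anal. Optim. 40 (2019) 303–318.

[3] I.K. Argyros, S. Hilout, Weaker conditions for the convergence of Newton's method, J. Complexity 28 (2012) 364–387.

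[4] I.K. Argyros, S. Hilout, Extending the applicability of Newton's method using nondiscrete induction, Czechoslovak Math. J. 63 (2013) 115–141.

[5] V.F. Babenko, S.V. Borodachov, D.S. Skorokhodov, Optimal recovery of isotropic classes of twice-differentiable multivariate functions, J. Complexity 26 (2010) 591–607.

[6] F. Bachoc, T. Cesari, S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, Adv. Neural Inform. Process. Systems 34 (2021).

[7] S. Banach, Über homogene Polynome in $(L^2)$, Studia Math. 7 (1938) 36–44.

[8] S. Borodachov, Pointwise optimal multivariate spline method for recovery of twice differentiable functions on a simplex, arXiv:2212.11070, 2022.

[9] K. Böröczky Jr., G. Wintsche, Covering the sphere by equal spherical balls, in: Discrete and Computational Geometry: The Goodman–Pollack Festschrift, Springer, Berlin, 2003, pp. 235–251.

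[10] A. Dubin, An improved convergence theorem for the Newton method under relaxed continuity assumptions, arXiv:1503.03543, 2015.

[11] J.M. Gutiérrez, M.A. Hernández, Newton's method under weak Kantorovich conditions, IMA J. Numer. Anal. 20 (2000) 521–532.

[12] L.V. Kantorovich, G.P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.

[13] E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, Geom. Funct. Anal. 19 (2009) 1101–1118.

[14] T.S. Motzkin, E.G. Straus, Maxima for graphs and a new proof of a theorem of Turán, Canad. J. Math. 17 (1965) 533–540.

[15] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[16] K. Sikorski, Optimal Solution of Nonlinear Equations, Oxford University Press, Oxford, 2001.

[17] J.C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, J. Differential Geom. 8 (1973) 135–152.

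[18] R. Zhao, The instance-dependent price of certified Lipschitz optimization, arXiv:2612.00986, 2026.
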